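# Online Kernel Regression over the Lorenz Attractor: A Gaussian Limit Law for Small Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell, Guo, Paruchuri, Burns, Estes and Kurdila proposed a differential equation for the coefficients of a kernel regression estimate. Over the Lorenz system they observed large oscillations, from exact data, when the regularization parameter $\gamma$ is small. This paper determines the size and distribution of the estimate as $\gamma\to0$. For Gaussian and Matérn kernels, any two or more centers, and all targets outside a closed subspace of infinite codimension, the estimate diverges at the exact order $\gamma^{-1/2}$ or $\gamma^{-1}$. For the Gaussian kernel and almost every choice of three or more centers, the order is $\gamma^{-1/2}$. The rescaled estimate then converges in law to the Gaussian process defined by the kernel of the approximation space, conditioned to vanish at the current state. The target affects this limit only through one scalar factor.

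## 1 Introduction

### 1.1 Motivation

Powell et al. [1] estimate a function from its values along a trajectory, using finitely many kernel sections. Their Method (1) solves a regularized least squares problem offline. Their Method (2) moves the coefficients inside the time integral and becomes a differential equation. Only the first method is covered by their error analysis. In their Lorenz simulations the second oscillates strongly for small $\gamma$, although the data contain no noise. We ask how large these oscillations are, what shape they have, and what they retain of the unknown function.

Method (2) is a gradient, or least mean squares, law with gain $1/\gamma$. High gain can slow such a law down [2]. Chitour, Mason and Prandi [3] determined its worst decay rate and worst $L^2$ gain under persistency of excitation (PE); in the present scaling they have orders $\gamma$ and $1/\gamma$. Suitably chosen disturbances cause drift and bursting [4, 5], and error bounds for related kernel estimators under PE appear in [6]. These results give bounds or worst cases, not the behavior along a given chaotic flow. Gaussian limits are classical in the opposite regime of small gain, where they describe small fluctuations about the best fit [7].

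PE also fails here. A typical Lorenz orbit spends arbitrarily long intervals arbitrarily near the equilibrium at the origin, so it does not persistently excite a function that vanishes there.

### 1.2 Problem Description

Let $\Phi_t$ be the flow of the classical Lorenz equations
$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3,$$
and let $\mu$ be the physical (SRB) measure of its attractor. As in [1], we observe the projection $\bar x=(x_1,x_2)$. Thus $\phi(t)=\overline{\Phi_tx}$, where $x$ has law $\mu$. The law of $\bar x$ is written $\bar\mu$.

The kernel is either the Gaussian kernel $\mathfrak K(z,z')=e^{-r^2/2}$ or the Matérn kernel $(1+r)e^{-r}$, with $r=|z-z'|/\beta$. Its native space is $\mathcal H$. Fix $N\ge2$ distinct centers $\xi_i\in\mathbb R^2$, and let $\mathcal H_N=\operatorname{span}\{\mathfrak K_{\xi_i}\}$, with orthogonal projection $\Pi_N$ and reproducing kernel $\mathfrak K_N$.

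Put $\mathbb K=[\mathfrak K(\xi_i,\xi_j)]$ and $k(z)=(\mathfrak K(\xi_i,z))_i$. For a target $G$, Method (2) is
$$\gamma\,\mathbb K\dot\alpha=k(\phi)\big(G(\phi)-k(\phi)^T\alpha\big),\qquad \alpha(0)=0 .$$
With $\kappa_z=\mathfrak K_N(z,\cdot)$, the estimate $\hat g_\gamma=\sum_i\alpha_i\mathfrak K_{\xi_i}$ is the solution, started at zero, of
$$\gamma\,\dot g=\big(G(\phi(t))-\langle\kappa_{\phi(t)},g\rangle\big)\,\kappa_{\phi(t)} .\tag{1}$$
We study $\hat g_\gamma(t_\gamma)$ as $\gamma\to0$ and $\gamma t_\gamma\to s\in(0,\infty]$.

### 1.3 Summary of New Results

The paper has three main results. First, Theorems 3 and 4 give the limit law for both kernels and every choice of centers. Unless $G$ lies in a closed subspace of infinite codimension, $\|\hat g_\gamma(t_\gamma)\|$ has exact order $\gamma^{-1}$ or $\gamma^{-1/2}$ in probability.

Second, if the centers satisfy an irreducibility condition, then
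$$\big(\phi(t_\gamma),\ \sqrt\gamma\,\hat g_\gamma(t_\gamma,\cdot)\big)\ \Longrightarrow\ \Big(\zeta,\ \sigma(G)\sqrt{\tfrac{1-e^{-2\lambda s}}{2\lambda}}\;Z_\zeta(\cdot)\Big).\tag{2}$$
Here $\zeta$ has law $\bar\mu$ and, given $\zeta$, the field $Z_\zeta$ is centered Gaussian with covariance
$$\mathfrak K_N(z,z')-\frac{\mathfrak K_N(z,\zeta)\,\mathfrak K_N(\zeta,z')}{\mathfrak K_N(\zeta,\zeta)} .\tag{3}$$
The constant $\lambda>0$ does not depend on $G$, and $\sigma$ is a seminorm that is positive off the exceptional subspace. Meanwhile the error at the current state is $O(\sqrt\gamma)$ in probability. The estimate therefore fits the incoming datum ever more closely while it diverges at each fixed point of the plane.

Third, Theorem 5 proves irreducibility for the Gaussian kernel, for every bandwidth, every $N\ge3$, and almost every choice of centers. This includes centers drawn independently from $\bar\mu$.

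Several tools come from earlier work. The moving frame is Kato's adiabatic transport [8]. Brownian limits for Euclidean group extensions of chaotic systems were developed in [9, 10, 11], and Section 3.2 follows their transfer operator method. Diffusion limits of chaotically forced equations are treated in [12], and the use of homoclinic loops follows Parry [13]. The genericity statements in [9, 10, 11] allow arbitrary perturbations of the cocycle. They do not apply to our rotations, which depend on only $2N$ parameters, so Theorem 5 needs a separate argument.

### 1.4 Notation, Symbols, and Background

Fix a large forward invariant solid ellipsoid $\mathcal B$ containing the attractor, and a closed disc $\mathbb D$ containing its projection. Targets are functions $G\in C^1(\mathbb D)$. Both kernels have positive Fourier transforms with finite second moments, so restriction maps $\mathcal H$ boundedly onto a dense subspace of $C^1(\mathbb D)$.

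Set $m=N-1$ and
$$a=\|\kappa_{\bar x}\|^2,\qquad n=\kappa_{\bar x}/\sqrt a,\qquad b=G(\bar x)/\sqrt a,\qquad W_x=n(x)^\perp\subset\mathcal H_N .$$
The space $W_x$ consists of the elements of $\mathcal H_N$ that vanish at $\bar x$. The kernels are positive and $C^2$, so $a\ge a_0>0$ and $n\in C^2$ on $\mathcal B$. A dot denotes differentiation along the flow, and $(u\otimes v)w=\langle v,w\rangle u$. Constants $C$ and $L$ may change from line to line and never depend on $\gamma$.

## 2 The Online Estimate in a Moving Frame

For small $\gamma$, Equation (1) acts quickly in the direction $n$ and slowly on $W$. To separate the two effects, define rotations $U_t(x)$ of $\mathcal H_N$ by
$$\dot U_t=\Omega(\Phi_tx)U_t,\qquad U_0=I,\qquad \Omega=\dot n\otimes n-n\otimes\dot n .$$
Since $\Omega n=\dot n$, we have $U_tn(x)=n(\Phi_tx)$ and $U_tW_x=W_{\Phi_tx}$. A field in $W$ along an orbit is carried by $U_t$ exactly when its derivative is parallel to $n$.

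For $x$ in the attractor, put
$$c(t)=U_t^{-1}\dot n(\Phi_tx)\in W_x,\qquad A(t)=\frac{c(t)\otimes c(t)}{a(\Phi_tx)},\qquad J_t(x)=-\int_{-t}^0b\,c\,d\tau .$$

**Theorem 1.** *Let $\gamma\le1$. Write a solution of (1) as $g(t)=U_t\big(w(t)+p(t)n(x)\big)$ with $w(t)\in W_x$, and let $\bar w=\sup_{[t_0,t]}\|w\|$. Then*
$$w(t)=w(t_0)-\int_{t_0}^tb\,c\,d\tau-\gamma\int_{t_0}^tAw\,d\tau+\operatorname{err}(t),\tag{4}$$
*where*
$$\begin{aligned}
\|\operatorname{err}(t)\|&\le C\gamma\big[\,|p(t_0)|+(1+t-t_0)(\|G\|_\infty+\gamma\bar w)\big],\\
|p(t)|&\le e^{-a_0(t-t_0)/\gamma}|p(t_0)|+C(\|G\|_\infty+\gamma\bar w),\\
|b-p|(t)&\le e^{-a_0(t-t_0)/\gamma}|b-p|(t_0)+C\gamma(\|G\|_{C^1}+\bar w).
\end{aligned}\tag{5}$$
*If $t-t_0\le s/\gamma$ with $s<\infty$, and $\gamma$ is small enough in terms of $s$, then*
$$\sup_{[t_0,t]}\|g\|\le C_s\Big(\|g(t_0)\|+\|G\|_\infty+\sup_{t_0\le t'\le t}\Big\|\int_{t_0}^{t'}b\,c\,d\tau\Big\|\Big).\tag{6}$$

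**Proof.** We have $U_t^{-1}\Omega U_t=c\otimes n(x)-n(x)\otimes c$, so (1) becomes
$$\dot w=-pc,\qquad \dot p=\langle c,w\rangle+\gamma^{-1}a(b-p).$$
Variation of constants for $p$ and for $b-p$ gives the last two bounds in (5). The two equations also give
$$\frac d{dt}\Big(w-\gamma p\,\frac ca\Big)=-bc-\gamma Aw-\gamma p\,\frac d{dt}\Big(\frac ca\Big).$$
Both $c/a$ and its derivative are bounded. Integrating and inserting the bound on $p$ proves (4) and the first bound in (5). Finally, apply Gronwall's inequality to (4) and absorb the term $C_s\gamma\bar w$ on the left. This proves (6). ∎

## 3 Transport over the Lorenz Attractor

By Theorem 1, the slow variable is forced by $J_t$ and damped by $\gamma A$. This section determines the long-time behavior of both terms.

### 3.1 A Coding of Backward Orbits

We use the following known description of the attractor. It rests on Tucker's theorem [14] and is established in [15, Section 2] and [16, Sections 2–4], using a cross-section foliated by strong stable leaves. Write $x\sim x'$ if $|\Phi_tx-\Phi_tx'|\le C_0e^{-\lambda_0t}$ for all $t\ge0$. Here $\lambda_0>0$ is fixed, and $C_0$ is a uniform constant that we may enlarge finitely many times.

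**(L1)** There is a full-branch expanding map of $Y=[0,1]$ with countably many inverse branches $h$. Compositions of $k$ branches have derivative at most $C\rho_0^k$ in modulus, with $\rho_0<1$, and the functions $\log|h'|$ have uniformly bounded Hölder seminorms. The map has an ergodic invariant probability $\nu$ with a positive Hölder density $\varrho$.

**(L2)** There is a return time $R$ with $\inf R>0$. The functions $R_h=R\circ h$ are uniformly Lipschitz, and $\sum_h\|h'\|_\infty e^{\varepsilon_0\|R_h\|_\infty}<\infty$ for some $\varepsilon_0>0$.

**(L3)** There is a Lipschitz curve $\iota:Y\to\mathcal B$ with $\Phi_{R_h(y)}\iota(hy)\sim\iota(y)$ for all $h$ and $y$.

A *path* is a sequence $(y_0,h_1,h_2,\dots)$. Put
$$y_k=h_ky_{k-1},\qquad t_k=\sum_{j=1}^kR_{h_j}(y_{j-1}),\qquad X_k=\lim_{j\to\infty}\Phi_{t_j-t_k}\iota(y_j).$$
By (L3), the convergence is exponential and uniform over paths. Moreover $X_k\sim\iota(y_k)$ and $X_k=\Phi_{-t_k}X_0$.

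Let $\mathbb P$ be the law of the stationary ergodic chain in which $y_0$ has law $\nu$ and, at the state $y$, the branch $h$ is chosen with probability $\pi_h(y)=|h'(y)|\varrho(hy)/\varrho(y)$. Put $\bar R=\int R\,d\nu$. The construction of $\mu$ by lifting and suspending $\nu$ reads as follows.

**(L4)** The measure $\mu$ is the law of $\Phi_uX_0$ under $\mathbb P\times du/\bar R$ on $\{0\le u<R(y_0)\}$. It is mixing and is not carried by a single orbit.

### 3.2 Drift, Diffusion, and Damping

**Theorem 2.** *For $\mu$-almost every $x$, the limits*
$$f(x)=\lim_{t\to\infty}\frac{J_t(x)}t,\qquad M(x)=\lim_{t\to\infty}\frac1t\int_{-t}^0A\,d\tau$$
*exist, and $M(x)$ is positive definite on $W_x$. The norm of $f$ and the spectrum of $M$ are almost everywhere constant.*

*Suppose that $f=0$. Then the process $r\mapsto t^{-1/2}J_{rt}(x)$ converges in law, jointly with $x$, to a process that, given $x$, is a Brownian motion in $W_x$. Its covariance $\Sigma(x)$ has constant trace. In addition,*
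$$\int\sup_{0\le r\le t}\|J_r\|\,d\mu\le C\sqrt t\qquad(t\ge1).\tag{7}$$

**Proof.** We treat two cases together. In the vector case, $E_x=W_x$ and $F=-b\dot n$. In the operator case, $E_x$ is the space of symmetric operators on $\mathcal H_N$ that annihilate $n(x)$, with the Hilbert–Schmidt norm. There $U_t$ acts by conjugation and $F=\dot n\otimes\dot n/a$. In both cases $F$ is Lipschitz. Define affine isometries of the ambient space by
$$\mathcal U_t(x)v=U_t(x)\Big(v+\int_0^tU_\tau(x)^{-1}F(\Phi_\tau x)\,d\tau\Big).$$
They carry $E_x$ to $E_{\Phi_tx}$, and $\mathcal U_t(\Phi_{-t}x)0$ equals $J_t(x)$ or $\int_{-t}^0A\,d\tau$, respectively.

*Step 1: reduction to the chain.* For $x\sim x'$, set
$$\mathcal S(x,x')=\lim_{t\to\infty}\mathcal U_t(x')^{-1}\mathcal U_t(x).$$
Regard affine maps as matrices. The expression under the limit has time derivative $O((1+t)^2e^{-\lambda_0t})$, so $\mathcal S$ exists and is bounded. By Gronwall's inequality, the same expression has Lipschitz constant at most $Ce^{Lt}$ in $(x,x')$. Balancing the two estimates shows that $\mathcal S$ is Hölder.

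The map $\mathcal S(x,x')$ carries $E_x$ onto $E_{x'}$, because the fibers along the two orbits approach each other exponentially. The definition gives
$$\mathcal S(x',x'')\mathcal S(x,x')=\mathcal S(x,x''),\qquad \mathcal S(\Phi_tx,\Phi_tx')\,\mathcal U_t(x)=\mathcal U_t(x')\,\mathcal S(x,x').$$
Now define
$$\mathcal A_h(y)=\mathcal S\big(\Phi_{R_h(y)}\iota(hy),\iota(y)\big)\,\mathcal U_{R_h(y)}(\iota(hy)),$$
and write $\mathcal A_h(y)v=Q_h(y)v+V_h(y)$. With $\mathcal S_k=\mathcal S(X_k,\iota(y_k))$, the identities above give
$$\mathcal A^{(k)}:=\mathcal A_{h_1}(y_0)\cdots\mathcal A_{h_k}(y_{k-1})=\mathcal S_0\,\mathcal U_{t_k}(X_k)\,\mathcal S_k^{-1}.\tag{8}$$

The function $\mathcal A_h$ is bounded by $C(1+\|R_h\|_\infty)$. For a fixed exponent, its Hölder constant is at most $Ce^{L\|R_h\|_\infty}$. By interpolation, there is a small $\eta>0$ for which
$$\|\mathcal A_h\|_{C^\eta}\le Ce^{\varepsilon_0\|R_h\|_\infty/2},\qquad \|\pi_h\|_{C^\eta}\le C\|h'\|_\infty .$$
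Hence $\sum_h\|\pi_h\|_{C^\eta}\|\mathcal A_h\|_{C^\eta}^2<\infty$ by (L2).

*Step 2: a martingale decomposition.* On $C^\eta$ fields $\chi(y)\in E_{\iota(y)}$, let
$$\mathcal L\chi=\sum_h\pi_h\,Q_h\,(\chi\circ h).$$
The $Q_h$ are isometries, so (L1) gives
$$\|\mathcal L^k\chi\|_\infty\le\|\chi\|_\infty,\qquad |\mathcal L^k\chi|_\eta\le C\rho_0^{\eta k}|\chi|_\eta+C_k\|\chi\|_\infty .$$
Thus $\mathcal L$ is power bounded, and its essential spectral radius is less than one by Hennion's theorem [17]. The space of fields is therefore the topological direct sum of the kernel and the range of $I-\mathcal L$.

If $\mathcal L\chi=\chi$, stationarity gives
$$\int\sum_h\pi_h\|Q_h(\chi\circ h)-\chi\|^2d\nu=\int\sum_h\pi_h\|\chi\circ h\|^2d\nu-\int\|\chi\|^2d\nu=0 .$$
So $\chi$ is *invariant*: $Q_h(y)\chi(hy)=\chi(y)$ for all $h$ and $y$. Iterating one branch shows that an invariant field has constant norm and, in the operator case, constant trace.

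Write $\sum_h\pi_hV_h=f_0+(I-\mathcal L)\chi$, where $f_0$ is invariant and both $f_0$ and $\chi$ depend linearly and boundedly on $F$. Then
$$D_k=\mathcal A_{h_k}(y_{k-1})\chi(y_k)-\chi(y_{k-1})-f_0(y_{k-1})$$
is a martingale difference, and $\|D_k\|\le C(1+\|R_{h_k}\|_\infty)$. By (L2), its conditional moments of each order are uniformly bounded. Let $Q^{(k)}$ and $S_0$ be the linear parts of $\mathcal A^{(k)}$ and $\mathcal S_0$. Telescoping $\mathcal A^{(k)}\chi(y_k)$ and using (8), we obtain
$$S_0\big(\mathcal U_{t_k}(X_k)0\big)=kf_0(y_0)+\sum_{j=1}^kQ^{(j-1)}D_j+O(1).\tag{9}$$

*Step 3: the limits.* We have $t_k/k\to\bar R$ almost surely. Also $\max_{j\le k}\|R_{h_j}\|_\infty=O(\log k)$, almost surely and in conditional mean given $y_0$. This controls the integrals between the times $t_k$. Passing from $X_0$ to $x=\Phi_uX_0$ rotates them by $U_u(X_0)$ and adds $O(u)$.

Let $T=U_u(X_0)S_0^{-1}$. The martingale strong law in (9) shows that $f$ and $M$ exist, and each equals $Tf_0(y_0)/\bar R$ in its own case. When $f=0$, Doob's inequality in (9), applied conditionally on $y_0$, gives (7).

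In the vector case, the field $\Gamma(y)=\mathbb E[D_1\otimes D_1\mid y_0=y]$ is Hölder. Decompose it, in the operator case, as $\Gamma_0+(I-\mathcal L)\chi'$ with $\Gamma_0$ invariant. Along the chain, the second term sums to a bounded quantity plus a martingale with bounded increments. Therefore
$$\frac1k\sum_{j<k}Q^{(j)}\Gamma(y_j)Q^{(j)*}\to\Gamma_0(y_0)\quad\text{almost surely}.$$

The martingale invariance principle [18, Chapter VIII] states that this convergence of conditional covariances, together with the Lindeberg condition, gives a Brownian limit with covariance $\Gamma_0(y_0)$. The moment bounds supply the Lindeberg condition. The principle applies conditionally on any finite initial segment of the path. Hence the convergence is stable, that is, joint with every fixed random variable.

The time change and (L4) now give the asserted limit, with
$$\Sigma=T\,\Gamma_0(y_0)\,T^*/\bar R,\qquad \operatorname{tr}\Sigma=\mathbb E\|D_1\|^2/\bar R .\tag{10}$$
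The operator $\Sigma$ is a function of $x$, since the conditional characteristic functions of the limit are weak $L^2$ limits of functions of $x$.

*Step 4: positivity of $M$.* Let $P(x)$ project onto the kernel of $M(x)$ in $W_x$. We have $M(\Phi_tx)=U_tM(x)U_t^{-1}$, and the same holds for $P$. The ergodic theorem gives
$$0=\operatorname{tr}(PM)=\int\frac{\|P\dot n\|^2}{a}\,d\mu .$$
For typical $x$ and $v$ in the range of $P(x)$, the vector $U_tv$ is thus orthogonal to both $n$ and $\dot n$ along the orbit. It is therefore constant, and $v(\phi(t))=0$ for all $t$. So $v$ vanishes $\bar\mu$-almost everywhere. Since $v$ is analytic away from the centers, Lemma 2 in the Appendix gives $v=0$. ∎

### 3.3 Homoclinic Loops

Fix a branch $h_*$, with fixed point $y_*$. The constant path gives a point $x_*$ of period $R_*=R_{h_*}(y_*)$. Put $\mathcal P=\mathcal U_{R_*}(x_*)$.

A *loop* is a finite word $\omega=(h_1,\dots,h_l)$, identified with the path $(y_*,h_1,\dots,h_l,h_*,h_*,\dots)$. For this path $X_0\sim x_*$, and $X_k\to x_*$ exponentially. To see the latter, truncate the limits defining $X_k$ and $x_*$ after $j$ steps. Gronwall's inequality gives
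$$|X_k-x_*|\le C_\omega\big(e^{-\lambda_0j\inf R}+e^{Lj}\rho_0^k\big),$$
and we take $j$ to be a small multiple of $k$.

Define the loop map
$$\mathcal T_\omega=\lim_{j\to\infty}\mathcal P^{-j}\,\mathcal U_{t_{l+j}+jR_*}(X_{l+j})\,\mathcal P^{-j}.\tag{11}$$
Each increase of $j$ inserts two one-period maps that are exponentially close to $\mathcal P$, so the limit exists. The same argument works for any complex matrix generator close to a real skew one in Lipschitz norm, because its solutions grow at a small exponential rate. The convergence is uniform on such a neighborhood, so *loop maps depend analytically on the generator*.

In the vector case, $\mathcal T_\omega$ preserves $W_{x_*}$, and we write
$$\mathcal T_\omega v=Q_\omega v+\ell_\omega(G).$$
The rotation $Q_\omega$ fixes $n(x_*)$ and does not depend on $G$. The map $\ell_\omega:C^1(\mathbb D)\to W_{x_*}$ is linear and bounded. We call the centers **irreducible** if the $Q_\omega$ have no common invariant subspace in $W_{x_*}$ other than $0$ and $W_{x_*}$.

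**Lemma 1.** *For every $j$ there are loops $\omega_1,\dots,\omega_j$ such that $G\mapsto(\ell_{\omega_i}(G))_{i\le j}$ has rank at least $j$.*

**Proof.** Every open set $O'$ with $\mu(O')>0$ meets the orbit of a loop. Indeed, by (L4), some path has $\Phi_uX_0\in O'$. This remains true if we keep sufficiently many initial branches and move $y_0$ slightly. The images of $y_*$ under compositions of branches are dense in $Y$, so we can prefix a word that brings $y_*$ close to $y_0$.

Suppose that finitely many loops have been chosen. Let $\mathcal K$ be the union of their orbits and the orbit of $x_*$. It is compact and $\mu$-null. Let $O$ be the set of full measure in Lemma 2. Since $\int\|\dot n\|^2/a\,d\mu=\operatorname{tr}M>0$, some loop $\omega$ meets the open set $\{x\in O\setminus\mathcal K:\dot n\ne0\}$.

By Lemma 2, the orbit of $\omega$ has a point in this set whose projection $z$ is shared by no other point of that orbit or of $\mathcal K$. Let $G\ge0$ be a smooth bump at $z$ with small support. Then $\mathcal P$ is linear, and $\ell_{\omega_i}(G)=0$ for all earlier loops. On the other hand,
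$$\|\ell_\omega(G)\|=\Big\|\int_{\mathbb R}b\,c\,dt\Big\|\ne0,$$
because $b\ge0$ is supported near a single time at which $c\neq0$. Adding $\omega$ therefore raises the rank. ∎

**Theorem 3.** *The set $\mathcal N$ of targets with $f=0$ and $\Sigma=0$ is a closed subspace of infinite codimension, both in $C^1(\mathbb D)$ and in $\mathcal H$. If $N\ge3$ and the centers are irreducible, then for every $G$,*
$$f=0,\qquad M=\lambda I,\qquad \Sigma=\sigma(G)^2I,\qquad \lambda=\frac1m\int\frac{\|\dot n\|^2}{a}\,d\mu,$$
*where $\sigma$ is a continuous seminorm on $C^1(\mathbb D)$ with kernel $\mathcal N$.*

**Proof.** Suppose that a continuous field satisfies $\mathcal A_h(y)\chi(hy)=\chi(y)$ for all $h$ and $y$. We claim that every $\mathcal T_\omega$ fixes
$$v=\mathcal S(x_*,\iota(y_*))^{-1}\chi(y_*).$$
For the constant path, (8) gives $\mathcal Pv=v$. For a loop, $\mathcal S_k^{-1}\chi(y_k)\to v$. All the maps are isometries, so (8) gives $\mathcal S(X_0,x_*)\,\mathcal U_{t_k}(X_k)v\to v$. By (11), this proves the claim. The argument also applies with $F=0$, that is, to invariant vector and operator fields.

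By (10), $G\in\mathcal N$ exactly when $f_0=0$ and $D_1=0$. These are closed linear conditions. When they hold, the claim provides one vector $v\in W_{x_*}$ with $\ell_\omega(G)=(I-Q_\omega)v$ for all $\omega$. The map in Lemma 1 thus has rank at most $m$ on $\mathcal N$. Its rank is at least $j$ on $C^1(\mathbb D)$, and by density also on $\mathcal H$. The codimension is therefore at least $j-m$ for every $j$.

Now let the centers be irreducible and $m\ge2$. The $Q_\omega$ have no common nonzero fixed vector in $W_{x_*}$, and a symmetric operator on $W_{x_*}$ commuting with all of them is scalar. Since invariant fields have constant norm, the claim shows that invariant vector fields vanish and invariant operator fields are scalar. The formulas follow by taking traces, with $\sigma(G)^2=\mathbb E\|D_1\|^2/(m\bar R)$. ∎

## 4 The Limit Law of the Online Estimate

We now combine Theorem 1 with the statistics of the forcing and damping.

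**Theorem 4.** *Let the initial state have law $\mu$. Let $\gamma\to0$ and $\gamma t_\gamma\to s\in(0,\infty]$, and denote the state at time $t_\gamma$ by $x$.*

*(a) In probability,*
$$\gamma\,\hat g_\gamma(t_\gamma)-\int_0^se^{-rM(x)}f(x)\,dr\to0 .$$

*(b) If $f=0$, then $(x,\sqrt\gamma\,\hat g_\gamma(t_\gamma))$ converges in law to $(x,Z)$. Given $x$, the vector $Z\in W_x$ is centered Gaussian with covariance*
$$\int_0^se^{-rM(x)}\,\Sigma(x)\,e^{-rM(x)}\,dr .$$
*Moreover, $\gamma^{-1/2}\big(G(\bar x)-\hat g_\gamma(t_\gamma,\bar x)\big)$ is bounded in probability.*

*(c) If $N\ge3$ and the centers are irreducible, then (2) holds for every $G$.*

*In particular, for $G\notin\mathcal N$, either $\gamma\|\hat g_\gamma(t_\gamma)\|$ or $\sqrt\gamma\,\|\hat g_\gamma(t_\gamma)\|$ converges in law to an almost surely positive finite limit.*

**Proof.** By invariance of $\mu$, we may start at time $-t_\gamma$ and evaluate at time $0$, when the state is $x$. Put $\epsilon=\gamma$ in (a) and $\epsilon=\sqrt\gamma$ in (b).

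*Step 1: finite $s$.* For $0\le r\le s$, set $t=-t_\gamma(1-r/s)$ and $Z_\gamma(r)=\epsilon w(t)$. Equation (4) becomes
$$Z_\gamma(r)=B_\gamma(r)-\int_0^rA_\gamma Z_\gamma\,dr',\tag{12}$$
where
$$A_\gamma(r)=\frac{\gamma t_\gamma}{s}A(t),\qquad B_\gamma(r)=\epsilon\big(J_{t_\gamma}-J_{-t}+\operatorname{err}(t)\big).$$
By (6) and Theorem 2, $\sup\|Z_\gamma\|$ is bounded in probability. Then (5) shows that $\epsilon\operatorname{err}$ and $\epsilon p$ tend to zero uniformly, in probability.

By Theorem 2, $\int_0^rA_\gamma\,dr'\to rM$ uniformly, almost surely. Also $B_\gamma$ converges to a limit $B$. In (a), $B(r)=rf$ and the convergence is in probability. In (b), $B$ is a Brownian motion with covariance $\Sigma$ and the convergence is stable.

Equation (12) is continuous under these limits. To check this, suppose that $B_\gamma\to B$ uniformly, and let $Z$ solve $Z=B-\int MZ$. The $A_\gamma$ are uniformly bounded and $Z$ is continuous, so approximation by step functions gives $\int_0^r(A_\gamma-M)Z\,dr'\to0$ uniformly. Gronwall's inequality then gives $Z_\gamma\to Z$. The continuous mapping theorem yields
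$$\epsilon g(0)\Longrightarrow Z(s)=\int_0^se^{-(s-r)M}\,dB(r),$$
jointly with $x$, and in probability in case (a). These are the stated limits.

*Step 2: infinite $s$.* Divide the past into blocks $[-j/\gamma,-(j-1)/\gamma]$, $j\ge1$. Let $\rho_j\le1$ be the norm of the propagator of (1) with $G=0$ across block $j$. Let $d_j$ be the largest norm, at the right end of block $j$, of a solution started at zero within that block. Both sequences are stationary. By (6), together with (7) in case (b), we have $\int\epsilon d_j\,d\mu\le C$.

Apply Step 1 with $G=0$, $\epsilon=1$ and initial data in the unit ball. It gives
$$w(0)=e^{-M}w(-1/\gamma)+o(1),\qquad p(0)=o(1),$$
almost surely. Hence $\rho_1\to\|e^{-M}\|$, which is a constant less than one. Fix $q$ strictly between this constant and one.

By the maximal ergodic inequality, outside an event of probability at most $2\mu(\rho_1>q)\to0$, at most half of $\rho_1,\dots,\rho_j$ exceed $q$, simultaneously for all $j$. Fix an integer $S$. Off that event, the solutions started at $-t_\gamma$ and at $-S/\gamma$ differ at time $0$ by at most
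$$\sum_{j>S}\rho_1\cdots\rho_{j-1}d_j\le\sum_{j>S}q^{(j-1)/2}d_j .$$
After multiplication by $\epsilon$, the right side has mean at most $Cq^{S/2}$. Letting $\gamma\to0$ and then $S\to\infty$ proves the limits for $s=\infty$.

*Step 3: the remaining assertions.* In case (b), the result applied to $t_\gamma-1$, followed by (6), shows that $\sqrt\gamma\sup_{[-1,0]}\|g\|$ is bounded in probability. The error at the current state is $\sqrt a\,(b-p)$. The last line of (5) on $[-1,0]$ shows that it is $O(\sqrt\gamma)$ in probability.

For (c), Theorem 3 makes the covariance in (b) equal to $\sigma^2(1-e^{-2\lambda s})/(2\lambda)$ times the identity on $W_x$. A standard Gaussian vector in $W_x$, evaluated at $z$ and $z'$, has covariance $\langle(I-n\otimes n)\kappa_z,\kappa_{z'}\rangle$. This is (3).

Finally, the limit in (a) is nonzero if $f\ne0$, and the covariance in (b) is nonzero if $\Sigma\ne0$. ∎

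**Observations:**

1. The two methods of [1] separate completely in this limit. By the ergodic theorem and Lemma 2, Method (1) with exact time integrals converges to the best $L^2(\bar\mu)$ approximation of $G$ from $\mathcal H_N$. Method (2) diverges for every $G\notin\mathcal N$.

2. The divergence comes from truncation to $\mathcal H_N$. If $G\in\mathcal H_N$, then $\|g-G\|$ is nonincreasing along (1). Hence $\mathcal H_N\subset\mathcal N$, and in case (c), $\sigma(G)\le C\operatorname{dist}_{C^1(\mathbb D)}(G,\mathcal H_N)$.

3. For fixed $z$, the variance in (3) vanishes only when $\kappa_z$ and $\kappa_\zeta$ are parallel. By Lemma 2, this has probability zero. So in case (c) with $G\notin\mathcal N$, we have $|\hat g_\gamma(t_\gamma,z)|\to\infty$ in probability at every $z$, including the centers.

4. The case $s=\infty$ also describes a single typical orbit. For fixed small $\gamma$, mixing makes $(\rho_j)$ ergodic, so its products decay exponentially. There is then a stationary solution that attracts all others, and Step 2 applies to it. By the ergodic theorem, its law is the long-run distribution of $\hat g_\gamma(t)$ along $\mu$-almost every orbit.

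## 5 Example: The Gaussian Kernel

It remains to show that irreducible centers exist. For the Gaussian kernel they are typical.

**Theorem 5.** *Let $\mathfrak K$ be the Gaussian kernel, with any $\beta>0$, and let $N\ge3$. The irreducible configurations of centers form an open dense set. It has full measure for both Lebesgue measure and $\bar\mu^{\otimes N}$.*

**Proof.** *Step 1: one example suffices.* Identify $\mathcal H_N$ isometrically with $\mathbb R^N$ by $\alpha\mapsto\mathbb K^{1/2}\alpha$. Then $\kappa_z=\mathbb K^{-1/2}k(z)$. So $\Omega$, and hence every $Q_\omega$, is real analytic on the connected space of configurations of distinct centers.

Irreducibility means that the linear system
$$S=S^T,\qquad Sn(x_*)=0,\qquad \operatorname{tr}S=0,\qquad SQ_\omega=Q_\omega S\quad\text{for all }\omega$$
has only the zero solution. At an irreducible configuration, some finite minor of this system is nonzero. That minor is analytic, so it is nonzero on an open dense set of full Lebesgue measure. This also proves openness. For $\bar\mu^{\otimes N}$, replace the centers one at a time by samples from $\bar\mu$. By Lemma 2, the minor remains nonzero almost surely at each replacement.

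We construct an example by induction on $N$. Any two centers are irreducible, since then $m=1$. Given $N\ge2$ irreducible centers, we look for an additional center $\xi$ far from $\mathbb D$.

*Step 2: a linear functional.* By Lemma 1, there is a finite set $\mathcal J$ of loops whose rotations act irreducibly and for which $G\mapsto(\ell_\omega(G))_{\omega\in\mathcal J}$ has rank greater than $m$. The tuples $((I-Q_\omega)v)_{\omega\in\mathcal J}$, $v\in W_{x_*}$, form a space of dimension at most $m$. Choose a linear functional $\Lambda_0$ that annihilates these tuples and for which
$$\Lambda(G)=\Lambda_0\big((\ell_\omega(G))_{\omega\in\mathcal J}\big)$$
is nonzero on $C^1(\mathbb D)$.

The functional $\Lambda$ vanishes on $\mathcal H_N$. Indeed, for $G\in\mathcal H_N$, the field $v=G-bn\in W$ satisfies $\dot v=\Omega v-b\dot n$. Every $\mathcal T_\omega$ therefore fixes $v(x_*)$.

*Step 3: the enlarged loop maps.* Let $\psi$ be the unit vector in the direction of $\mathfrak K_\xi-\Pi_N\mathfrak K_\xi$. As $|\xi|\to\infty$, the normalizing factor tends to one, and
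$$\delta:=\|\psi\|_{C^1(\mathbb D)}\le Ce^{-|\xi|^2/(2\beta^2)+C|\xi|}.\tag{13}$$
Put $\vartheta=\arctan(\psi(\bar x)/\sqrt a)$. For the enlarged set of centers,
$$n^+=\cos\vartheta\,n+\sin\vartheta\,\psi,\qquad W^+=W\oplus\mathbb Re,\qquad e=\sin\vartheta\,n-\cos\vartheta\,\psi .$$
We have $\dot e=\dot\vartheta\,n^++\sin\vartheta\,\dot n$ and $n=\cos\vartheta\,n^++\sin\vartheta\,e$. So a field $v+qe$, with $v\in W$, has derivative parallel to $n^+$ exactly when
$$\dot v=\Omega v-q\sin\vartheta\,\dot n,\qquad \dot q=\sin\vartheta\,\langle\dot n,v\rangle .\tag{14}$$
Under the identification $W^+_{x_*}=W_{x_*}\oplus\mathbb R$, the enlarged rotations $Q^+_\omega$ are the loop maps of (14).

These maps are analytic in the two coupling terms of (14), and $\sin\vartheta=\psi/\sqrt a+O(\delta^3)$ in $C^1$. With only the first coupling, (14) is the affine transport of Section 3. With only the second, it is lower triangular. The first-order expansion is therefore
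$$Q^+_\omega=\begin{pmatrix}Q_\omega&\ell_\omega(\psi)\\ O(\delta)&1\end{pmatrix}+O(\delta^2),\qquad\omega\in\mathcal J.\tag{15}$$

Suppose that $\delta$ is small and the enlarged centers are reducible. We claim that the matrices (15) have a common fixed vector $(v,1)$ with $\|v\|\le1$.

If $m=1$, they are small plane rotations with an invariant line, so they all equal the identity. If $m\ge2$, the only nontrivial invariant subspaces of the family $Q_\omega\oplus1$ are $W_{x_*}$ and $\mathbb R$. By compactness of the set of orthogonal projections, and after taking a complement if necessary, the matrices (15) have a common invariant line close to $\mathbb R$. Each eigenvalue on this line is $\pm1$, and the last row of (15) excludes $-1$. This proves the claim.

The first row of (15) now gives $\ell_\omega(\psi)=(I-Q_\omega)v+O(\delta^2)$. Hence $\Lambda(\psi)=O(\delta^2)$. Since $\Lambda$ vanishes on $\mathcal H_N$,
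$$\Lambda(\mathfrak K_\xi)=O(\delta^2).\tag{16}$$

*Step 4: a contradiction.* Suppose that the enlarged centers are reducible for all large $|\xi|$. The function
$$\Psi(\xi)=e^{|\xi|^2/(2\beta^2)}\Lambda(\mathfrak K_\xi)=\Lambda\big(z\mapsto e^{\xi\cdot z/\beta^2-|z|^2/(2\beta^2)}\big)$$
extends to an entire function of exponential type on $\mathbb C^2$. By (13) and (16),
$$|\Psi(\xi)|\le Ce^{-|\xi|^2/(2\beta^2)+C|\xi|}\qquad(\xi\in\mathbb R^2).$$
Its Fourier transform is compactly supported by the Paley–Wiener theorem, and it is entire because of this decay. Thus $\Psi=0$.

It follows that $\Lambda$ annihilates every kernel section. Their span is dense in $C^1(\mathbb D)$, so $\Lambda=0$, contrary to Step 2. Some $\xi$ therefore gives $N+1$ irreducible centers. ∎

## 6 Conclusions

For small $\gamma$, Method (2) turns the part of the target outside $\mathcal H_N$ into a weakly damped forcing of the directions that the current measurement does not see. Over the Lorenz attractor this makes the estimate diverge for all targets outside a closed subspace of infinite codimension. For the Gaussian kernel with typical centers, the rescaled estimate is asymptotically a conditioned Gaussian process whose shape does not depend on the target.

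The results are asymptotic for fixed $N$, and no rate of convergence in $\gamma$ is proved. For the Matérn kernel, the divergence and the limits in Theorem 4(a) and (b) hold for all centers. Whether its typical centers are irreducible, so that the limit takes the form (2), remains open.

## 7 Appendix

### 7.1 Background on the Planar Projection

**Lemma 2.** *Let $O=\{x:x_1(x_1-x_2)\ne0\}$.*

*(i) Single orbits are $\mu$-null, and $\mu(O)=1$.*

*(ii) Given two orbits, possibly equal, only countably many points of the first that lie in $O$ share their projection with a different point of the second.*

*(iii) The measure $\bar\mu$ has no atoms. The zero set of a nonzero real analytic function on the complement of a finite subset of $\mathbb R^2$ is $\bar\mu$-null.*

**Proof.** (i) The first statement follows from ergodicity and (L4). Suppose that $\mu(O)<1$. Orbits are analytic in time, so a typical orbit would lie in $\{x_1=0\}$ or in $\{x_1=x_2\}$. The equations then force it to be an equilibrium or to lie on the $x_3$-axis, where it converges to the origin. This would make $\mu$ a point mass.

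(ii) Let $x\in O$ and $x'\neq x$ have the same projection. The determinant of their planar velocities is $10(x_2-x_1)x_1(x_3-x_3')\ne0$. By the inverse function theorem, the corresponding pairs of times are isolated, hence countable.

(iii) The planar speed is nonzero on $O$. An orbit therefore spends zero time in $O$ over any given point, and $\bar\mu$ has no atoms.

Every zero of the analytic function has finite order. Its zero set is thus contained in countably many regular curves and has $\sigma$-finite length. If the zero set had positive $\bar\mu$-measure, then for almost every orbit, the projection of its part in $O$ would cover a subset of positive length. By (i) there are uncountably many such orbits, and by (ii) the subsets overlap pairwise in countable sets. This contradicts $\sigma$-finiteness. ∎
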